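# Limits of Adversarial Backdoor Unlearning via Trigger Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many clean samples the minimax formulation of backdoor removal requires. For every compact set $\Delta\subset\mathbb R^d$ of additive triggers, the optimal excess risk for classes of VC dimension $k$ is of order $\min\{1,\sqrt{(k+\log|\Delta|)/n}\}$. The lower bound holds for all learners, including improper and randomized ones. Thus all VC classes are learnable against a shared trigger if and only if the trigger set is finite, whereas they are always learnable against per-input perturbations. For the Euclidean disc, we construct two classifiers with perfect clean accuracy, one of which has arbitrarily small backdoor risk, such that no sample size guarantees risk below $1/4$. Slack in the norm bound restores learnability. If the benchmark must withstand radius $1+\gamma$, with $\gamma\le1$, the optimal rate is $\sqrt{(k+d\log(2/\gamma))/n}$, and a smoothed minimax attains it. For larger $\gamma$ and fixed accuracy, the trigger costs $d/\gamma^2$ samples up to a logarithm.

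## 1 Introduction

A backdoored classifier behaves correctly on ordinary inputs and fails once a fixed pattern, the trigger, is added to them (Gu et al., 2017). Since the defender does not know the trigger, Zeng et al. (2022) proposed to unlearn all candidates at once. Their method, I-BAU, minimizes the largest loss that one norm-bounded perturbation causes on a clean set. In their experiments it works with as few as 100 samples.

The statistical cost of this objective has remained unclear. From a bound for linear models, Zeng et al. expected it to generalize better than adversarial training against evasion attacks, where each input receives its own perturbation. The evasion problem has since been settled: improper learners attain the classical rate $\sqrt{k/n}$ for every perturbation set (Hanneke & Shaeiri, 2026). For shared transformations, Montasser et al. (2024) showed that proper learners can need many more samples. They left open whether improper learning removes this cost too.

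We show that it does not, for any compact set of additive triggers. In the distribution-free setting, the expected comparison is therefore reversed. We also determine what the defender gains when the benchmark is held to a larger norm bound. The table summarizes the rates, with $B$ the Euclidean unit ball.

| Attack on the learner | Attack on the benchmark | Samples for excess risk $\varepsilon$ |
|---|---|---|
| per-input, any set | same | $\Theta(k/\varepsilon^2)$ (Hanneke & Shaeiri) |
| shared, any finite $\Delta$ | same | $\Theta((k+\log\lvert\Delta\rvert)/\varepsilon^2)$ |
| shared, any infinite compact $\Delta$ | same | $\infty$ |
| shared, $B$ | $(1+\gamma)B$, $\gamma\le1$ | $\Theta((k+d\log(2/\gamma))/\varepsilon^2)$ |
| shared, $B$ | $(1+\gamma)B$, $\gamma\ge1$ | $\tilde\Theta(k+d/\gamma^2)$, for fixed small $\varepsilon$ |

## 2 Related Work

**Shared Perturbations.** Earlier work falls into three groups.

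**1)** *Attacks and training methods.* Universal perturbations were introduced by Moosavi-Dezfooli et al. (2017). Mummadi et al. (2019) and Zeng et al. (2022) train against them.

**2)** *Learning under transformations.* The closest work is Montasser et al. (2024). They bound the sample complexity by the VC dimension of the class composed with the transformations, which gives the upper bound in our Theorem 1. Their lower bound applies to proper learners and a specially constructed transformation family. Ours applies to every learner and every compact family of translations.

**3)** *Other models of backdoor defense.* Manoj & Blum (2021) study learning from poisoned data. Goldwasser et al. (2025) remove backdoors under structural assumptions on the labels.

**Per-input Perturbations.** Two lines are relevant.

**1)** *Improper learning.* Montasser et al. (2019) proved that VC classes are robustly learnable. Montasser (2026) obtained linear dependence on $k$, and Hanneke & Shaeiri (2026) obtained the optimal rates.

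**2)** *Tolerance.* Comparing with a benchmark at a larger radius is due to Ashtiani et al. (2023); see also Bhattacharjee et al. (2023). Our algorithm follows their use of noise and randomized smoothing (Cohen et al., 2019).

**Proof Techniques.** Our upper bound is a PAC-Bayesian change of measure (McAllester, 1999), applied to the trigger. The main contributions are the lower-bound constructions. They use random Fourier features (Rahimi & Recht, 2007), the second-moment method (Ingster & Suslina, 2003), a standard birthday argument, and moment matching from support-size estimation (Valiant & Valiant, 2011; Wu & Yang, 2019).

## 3 Problem Formulation

**Attack model.** Clean examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ follow an unknown distribution $\mathcal D$. The attacker adds the same $\delta\in\Delta$ to every input, where $\Delta$ is known, nonempty and compact. We identify a randomized classifier with its mean prediction $g:\mathbb R^d\to[-1,1]$. Its error under $\delta$ and its *backdoor risk* are
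$$\operatorname{err}(g,\delta)=\tfrac12\big(1-\mathbb E[y\,g(x+\delta)]\big),\qquad R_\Delta(g)=\sup_{\delta\in\Delta}\operatorname{err}(g,\delta).$$
The evasion risk instead places the supremum inside the expectation.

**Defense goal.** The defender has $n$ independent clean examples and a class $\mathcal H$ of binary classifiers. This class may be derived from a poisoned model, for instance by pruning it or retraining its last layer. The defender may output any randomized classifier $\hat g$, using unlimited computation. For compact $\Delta'\supseteq\Delta$ and $k\ge1$, the optimal excess risk is
$$\mathcal E_n(k;\Delta,\Delta')=\sup_{\operatorname{VC}(\mathcal H)\le k}\ \inf_{\hat g}\ \sup_{\mathcal D}\Big(\mathbb E R_\Delta(\hat g)-\inf_{h\in\mathcal H}R_{\Delta'}(h)\Big).$$

**Minimax formulation.** With $\widehat{\operatorname{err}}$ denoting error on the clean set, the objective of Zeng et al. under the 0–1 loss is
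$$\min_{h\in\mathcal H}\ \sup_{\delta\in\Delta}\ \widehat{\operatorname{err}}(h,\delta).\tag{1}$$
Learning its population optimum corresponds to $\Delta'=\Delta$.

We make the usual measurability assumptions. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

## 4 Algorithm

**The difficulty with the empirical minimax.** The inner problem in (1) chooses its trigger after seeing the sample. Even one classifier can have translates of infinite VC dimension, so a trigger that succeeds on the sample may do nothing on the population. Theorem 1 will show that no other algorithm avoids this difficulty when $\Delta'=\Delta$.

**Proposed algorithm.** Noise makes nearby triggers act alike. Given $\gamma>0$, let $\nu_\gamma$ be the law of $\zeta\sim N(0,\frac{\gamma^2}{2d}I)$ conditioned on $\|\zeta\|\le\gamma$.

> **Algorithm 1: Smoothed adversarial unlearning**
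>
> **Input:** class $\mathcal H$, clean set, trigger set $\Delta$, slack $\gamma$.
>
> 1. Find $\hat h\in\mathcal H$ minimizing $\sup_{\delta\in\Delta}\mathbb E_{\zeta\sim\nu_\gamma}\widehat{\operatorname{err}}(h,\delta+\zeta)$ to within $1/n$.
> 2. Return the classifier $\hat g$ that, on input $z$, draws a fresh $\zeta\sim\nu_\gamma$ and predicts $\hat h(z+\zeta)$.

If a deterministic model is required, $\operatorname{sign}\hat g$ has at most twice the risk of $\hat g$.

## 5 Theoretical Analysis

**Exact Trigger Sets:** Our first result covers all compact sets, including norm balls and sets of sparse or quantized triggers.

**Theorem 1.** *For every $d,k,n\ge1$ and every nonempty compact $\Delta\subset\mathbb R^d$,*
$$\mathcal E_n(k;\Delta,\Delta)\asymp\min\Big\{1,\sqrt{\frac{k+\log|\Delta|}{n}}\Big\}.$$
*If $\Delta$ is infinite, one fixed pair of classifiers forces excess risk at least $c$ for every $n$.*

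The rate depends on $\Delta$ only through its cardinality. The obstacle in the proof is that an improper learner can smooth away any complicated pattern in $\mathcal H$. We prevent this with two oppositely labelled points that collide only under two extreme triggers. The learner must use the pattern to make up for the collision, and a hidden trigger then turns that pattern against it. The proof is in Appendices A.1–A.3.

**Noise-free Labels:** Theorem 1 uses noisy labels. For the Euclidean ball, learning fails even when the labels are deterministic and an almost perfect defense is available.

**Theorem 2.** *For every $d\ge2$ there are two classifiers $h_+,h_-$ with the following property. For every $\eta>0$, every $n$ and every learner, there is a distribution on which both have zero clean error and*
$$\min\{R_B(h_+),R_B(h_-)\}\le\eta,\qquad \mathbb E R_B(\hat g)\ge\tfrac14-\eta.$$

Hence no constant-factor approximation is possible either. The classes are balanced, so risk $1/4$ corresponds to guessing on one entire class. This is consistent with the evasion theorems, because both classifiers have evasion risk $1/2$. The proof is in Appendix A.4.

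**Small Slack:** A larger radius for the benchmark replaces $\log|\Delta|$ by the capacity of a Gaussian channel.

**Theorem 3.** *Let $\Delta\subseteq B$, $\gamma>0$, $\xi\in(0,1)$ and $\operatorname{VC}(\mathcal H)\le k$. With probability at least $1-\xi$, Algorithm 1 satisfies*
$$R_\Delta(\hat g)\le\inf_{h\in\mathcal H}R_{\Delta+\gamma B}(h)+C\sqrt{\frac{k+\frac d2\log(1+2/\gamma^2)+\log(1/\xi)}{n}}.$$

**Theorem 4.** *For $d\ge3$ and $0<\gamma\le1$,*
$$\mathcal E_n\big(k;B,(1+\gamma)B\big)\asymp\min\Big\{1,\sqrt{\frac{k+d\log(2/\gamma)}{n}}\Big\}.$$
*For $\gamma\le d^{-2}$, the same holds for the unit ball of every norm.*

Algorithm 1 is thus optimal in this range. Its guarantee involves the VC dimension of the repair class, but not the size, depth or smoothness of the frozen network behind it. The proofs are in Appendices A.1 and A.5.

**Large Slack:** For $\gamma\ge1$, the dimension term in Theorem 3 is at most $d/\gamma^2$. Two shallow networks nearly attain it.

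**Theorem 5.** *For every $\eta\in(0,1/10)$ there is $c_\eta>0$ such that the following holds. Let $K\ge1$, $N=d/K^2$ and $1\le n\le c_\eta N/\log(2+N)$. There are two one-hidden-layer ReLU classifiers $h_\pm$ such that, for every learner, some distribution gives both zero clean error and*
$$\min\{R_{KB}(h_+),R_{KB}(h_-)\}\le\eta,\qquad\mathbb E R_B(\hat g)\ge\tfrac14-\eta.$$

Together with Theorem 3, this shows that the sample complexity is bounded independently of $d$ exactly when the slack is $\Omega(\sqrt d)$. The proof is in Appendix A.6.

## 6 Conclusion

Sharing a perturbation across inputs weakens the attacker, but it makes the optimal defense harder to learn. The extra cost is $\log|\Delta|$ for an exact trigger set and $d\log(2/\gamma)$ for a ball with small slack. Tuning only a few parameters does not avoid it, since two candidate models already incur it.

These results concern worst-case classes and distributions, and they do not address running time. Particular classes can be easier: for a class closed under translation, (1) already attains $\sqrt{k/n}$. An explanation of repair from very few samples must use structure beyond the VC dimension of the repair class. For large slack, one logarithm and the optimal dependence on $\varepsilon$ remain open.

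## A Appendix

### A.1 Upper Bounds

Let $\Phi(v)=\sup_{h\in\mathcal H}|\widehat{\operatorname{err}}(h,v)-\operatorname{err}(h,v)|$.

**Lemma 1.** *Let $Q$ and $(P_\delta)_{\delta\in\Delta}$ be probability measures on $\mathbb R^d$ with $\mathrm{KL}(P_\delta\|Q)\le A$. With probability at least $1-\xi$,*
$$\sup_{\delta\in\Delta}\mathbb E_{P_\delta}\Phi\le r:=C\sqrt{k/n}+\sqrt{\frac{A+\log(1/\xi)}{2n}}.$$

*Proof.* For fixed $v$, the class $\{h(\cdot+v)\}$ has VC dimension at most $k$. Put $\Psi=\Phi-C\sqrt{k/n}$. The VC inequality gives $\mathbb E\Psi(v)\le0$, and bounded differences then gives $\mathbb Ee^{t\Psi(v)}\le e^{t^2/(8n)}$ for $t>0$ (Devroye & Lugosi, 2001, Chapters 2–4).

Average over $v\sim Q$ and apply Markov's inequality. With probability at least $1-\xi$,
$$\log\mathbb E_Qe^{t\Psi}\le t^2/(8n)+\log(1/\xi).$$
The Donsker–Varadhan inequality gives $t\,\mathbb E_{P_\delta}\Psi\le A+\log\mathbb E_Qe^{t\Psi}$ for all $\delta$ at once. Take $t=\sqrt{8n(A+\log(1/\xi))}$. ∎

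For finite $\Delta$, take $P_\delta$ to be the point mass at $\delta$ and $Q$ uniform on $\Delta$. Then $A=\log|\Delta|$, and a solution of (1) to within $1/n$ has excess risk at most $2r+1/n$. Integrating the tail gives the upper bound in Theorem 1.

**Proof of Theorem 3.** Let $\sigma^2=\gamma^2/(2d)$, $P_\delta=N(\delta,\sigma^2I)$ and $Q=N(0,(\sigma^2+1/d)I)$. For $\|\delta\|\le1$,
$$\mathrm{KL}(P_\delta\|Q)=\frac d2\log\Big(1+\frac1{d\sigma^2}\Big)+\frac{d\sigma^2+\|\delta\|^2}{2(\sigma^2+1/d)}-\frac d2\le\frac d2\log\Big(1+\frac2{\gamma^2}\Big).$$
By Markov's inequality, the event defining $\nu_\gamma$ has probability at least $1/2$. On the event of Lemma 1, therefore, $\mathbb E_{\nu_\gamma}\Phi(\delta+\zeta)\le2r$ for every $\delta\in\Delta$. For every $h\in\mathcal H$ we obtain
$$R_\Delta(\hat g)\le\sup_{\delta\in\Delta}\mathbb E_{\nu_\gamma}\operatorname{err}(h,\delta+\zeta)+4r+\frac1n\le R_{\Delta+\gamma B}(h)+4r+\frac1n.\qquad∎$$

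### A.2 A General Lower Bound

We first recall the classical term:
$$\mathcal E_n(k;\Delta,\Delta')\ge c\min\{1,\sqrt{k/n}\}.\tag{2}$$
Choose $k$ points with disjoint sets $x_j+\Delta'$. Let $\mathcal H$ consist of the classifiers that are constant on each set and equal to $+1$ elsewhere. Give the points equal mass and independent random label means $\pm\varepsilon$, where $\varepsilon=c\min\{1,\sqrt{k/n}\}$. Flipping one mean changes the law of the sample by KL divergence $O(n\varepsilon^2/k)$. By Pinsker's inequality, at any fixed trigger the learner predicts each sign incorrectly with probability at least $1/4$. This proves (2).

The next lemma supplies the trigger term. Fix distinct $\delta_+,\delta_-\in\Delta$ and put $w=\delta_+-\delta_-$. Let $\omega$ be a random vector in $\mathbb R^d$, and write $\chi(v)=\mathbb E\cos\langle\omega,v\rangle$.

Let $\theta$ be an independent random parameter. To each value of $\theta$, attach a probability measure $\pi_\theta$ on $\Delta$ and a continuous function $\tau_\theta:\mathbb R^d\to\mathbb C$ with $|\tau_\theta|\le\Lambda$. With $\theta'$ an independent copy of $\theta$, set
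$$p_\theta(\omega)=\int e^{-i\langle\omega,\delta\rangle}\,\pi_\theta(d\delta),\qquad\kappa(\theta,\theta')=\operatorname{Re}\mathbb E_\omega\big[\tau_\theta\overline{\tau_{\theta'}}\big].$$

**Lemma 2.** *Suppose that, for some $A>0$:*

- *(a) $e^{i\langle\omega,\delta_+\rangle}=e^{i\langle\omega,\delta_-\rangle}=1$ almost surely;*
- *(b) $\chi\ge0$, and $\chi(\delta)\ge0.8$ whenever both $\delta$ and $\delta-w$ lie in $\Delta'$;*
- *(c) $\|\mathbb E_\theta[(1-\tau_\theta/2)(1+p_\theta)]\|_{L^2(\omega)}\le1/25$;*
- *(d) $\kappa\ge0$ and $\mathbb Ee^{A\kappa(\theta,\theta')}\le3$.*

*Then for every $n$ there are two classifiers $h_\pm$ such that every learner satisfies, on some distribution,*
$$\mathbb ER_\Delta(\hat g)-\min_{b=\pm}R_{\Delta'}(h_b)\ge\frac{c}{1+\Lambda}\min\{1,\sqrt{A/n}\}.$$

*Proof.* Put $\beta=\min\{1,\sqrt{A/n}\}/(25(1+\Lambda))$.

**Step (I): The distributions.** Approximate the law of $\omega$ weakly by finitely supported laws within its support. Let $\varphi$ be uniform on an equally spaced grid on the circle, with at least three points. For each sign $b$ and each value of $(\omega,\varphi)$, choose a large cube $Q_{b,\omega,\varphi}$. Place the cubes so that the sets $Q_{b,\omega,\varphi}+\Delta'$ are disjoint from each other and from $\Delta'-\delta_\pm$.

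Below, $o(1)$ refers to refining both approximations and enlarging the cubes, with $n$ fixed. These errors are uniform over learners and triggers. In particular, characteristic functions converge uniformly on bounded sets.

For $s\in\{\pm1\}$, let $\mathcal D_{s,\theta}$ be the equal mixture of five parts:

- One *collision part*. The input is $-\delta_+$ or $-\delta_-$ with equal probability, with label mean $\beta/2$ or $-\beta/2$, respectively.
- A *reference part* for each $b$. Draw $\omega,\varphi$ and a uniform $x\in Q_{b,\omega,\varphi}$. The label mean is $\beta\cos(\langle\omega,x\rangle+\varphi)$.
- A *probe part* for each $b$. Draw $x$ in the same way. The label mean is $-\mathbf 1_{b=s}\,\beta\operatorname{Re}[\tau_\theta(\omega)e^{i(\langle\omega,x\rangle+\varphi)}]$.

We tell the learner which part produced each training example, which can only help it. Write $\Gamma(g,\delta)=5\,\mathbb E[y\,g(x+\delta)]$, the sum of the five conditional correlations.

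**Step (II): The benchmark.** Define $h_b(z)=\operatorname{sign}\cos(\langle\omega,z\rangle+\varphi)$ on each $Q_{b,\omega,\varphi}+\Delta'$. Set $h_b=-1$ on $\Delta'-\delta_-$, and $h_b=+1$ elsewhere.

Consider $h_{-s}$ at a trigger $\delta\in\Delta'$. It is constant around the cubes of sign $s$, where the labels average to zero over $\varphi$. The probe part of sign $-s$ has fair labels. The remaining reference part contributes $\frac2\pi\beta\chi(\delta)+o(1)$, because
$$\frac1{2\pi}\int_0^{2\pi}\cos t\ \operatorname{sign}\cos(t+u)\,dt=\frac2\pi\cos u.$$
The collision part contributes $\beta/2$ unless $\delta-w\in\Delta'$, in which case it contributes $0$. Since $\frac2\pi\cdot0.8>\frac12$, assumption (b) gives
$$\inf_{\delta\in\Delta'}\Gamma(h_{-s},\delta)\ge\beta/2-o(1).\tag{3}$$

**Step (III): The attack.** Draw $s$ uniformly and $\theta$ from its law. Choose the trigger to be $\delta_+$ or $\delta_-$ with probability $1/4$ each, and otherwise draw it from $\pi_\theta$.

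The collision part contributes $\frac\beta4(\hat g(\delta-\delta_+)-\hat g(\delta-\delta_-))\le\beta/2$. In the average over $\delta_+$ and $\delta_-$, the two terms $\hat g(0)$ cancel, leaving at most $\beta/4$. Its average over the attack is thus at most $3\beta/8$.

For $x$ uniform on $Q_{b,\omega,\varphi}$, define
$$f_b(\omega,\varphi)=\mathbb E_x\big[\hat g(x)e^{i(\langle\omega,x\rangle+\varphi)}\big],\qquad|f_b|\le1.$$
A shift by $\delta$ changes the uniform law on the cube by $o(1)$ in total variation. Replacing $\hat g(x)$ by $\hat g(x+\delta)$ therefore turns $f_b$ into $f_be^{-i\langle\omega,\delta\rangle}+o(1)$. By (a), the two parts of sign $b$ contribute, on average over the trigger,
$$\beta\operatorname{Re}\mathbb E_{\omega,\varphi}[f_b\psi_b]+o(1),\qquad\psi_b=\tfrac12(1-\mathbf 1_{b=s}\tau_\theta)(1+p_\theta).$$

**Step (IV): The second moment.** Let $\mathcal D_0$ have fair labels on both probe parts. Let $L_{s,\theta}$ be the likelihood ratio of the sample relative to $\mathcal D_0^n$. Averaging over the label and $\varphi$ gives
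$$\mathbb E_0[L_{s,\theta}L_{s',\theta'}]=\big(1+\mathbf 1_{s=s'}\,\beta^2\kappa(\theta,\theta')/10\big)^n.$$
The function $f_b$ depends only on the sample and the learner's randomness. By Cauchy–Schwarz, with primes denoting an independent copy of $(s,\theta)$,
$$\big|\mathbb E[f_b\psi_b]\big|^2\le\mathbb E_0\mathbb E_\omega\big|\mathbb E_{s,\theta}[L_{s,\theta}\psi_b]\big|^2=\mathbb E\Big[\big(1+\mathbf 1_{s=s'}\beta^2\kappa/10\big)^n\operatorname{Re}\mathbb E_\omega[\psi_b\overline{\psi'_b}]\Big].$$
By dominated convergence, we may evaluate the right side under the original law of $\omega$, at cost $o(1)$. Since $\kappa\ge0$ and $|\psi_b|\le1+\Lambda$, it is then at most
$$\|\mathbb E_{s,\theta}\psi_b\|_{L^2(\omega)}^2+(1+\Lambda)^2\,\mathbb E\big[e^{n\beta^2\kappa/10}-1\big].$$
The first term is at most $1/2500$ by (c). By convexity and (d), the second is at most $(1+\Lambda)^2n\beta^2/(5A)\le1/2500$.

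The four cube parts therefore contribute at most $2\sqrt2\,\beta/50+o(1)\le\beta/16+o(1)$. Hence $\mathbb E\,\Gamma(\hat g,\delta)\le7\beta/16+o(1)$. Comparing with (3), the average excess risk is at least $\beta/160-o(1)$. Fix a sufficiently fine approximation. Some $(s,\theta)$ then gives excess risk at least $\beta/200$. ∎

### A.3 Proof of Theorem 1

By (2), we may assume that $|\Delta|$ exceeds a large constant. The support function of $\Delta$ is differentiable almost everywhere. Hence some linear functional has a unique maximizer $\delta_+$ and a unique minimizer $\delta_-$ on $\Delta$.

Translating $\Delta$ amounts to translating $\mathcal D$, so assume $\delta_+=0$ and $\delta_-=-w$. Uniqueness has two consequences:

- If $\delta$ and $\delta-w$ both lie in $\Delta$, then $\delta=0$.
- No two distinct points of $\Delta\setminus\{\delta_-\}$ differ by an element of $\mathbb Zw$.

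Let $\theta$ be uniform on $M>2500$ points of $\Delta\setminus\{\delta_-\}$. For an integer $q$, set
$$\omega=\omega_\perp+2\pi Z\,w/\|w\|^2.$$
Here $\omega_\perp\sim N(0,qI)$ on $w^\perp$, and $Z$ is an independent difference of two independent uniform variables on $\{1,\dots,q\}$. Then
$$\chi(v)=e^{-q\|v_\perp\|^2/2}\,\Big|\frac1q\sum_{j=1}^qe^{2\pi ij\langle v,w\rangle/\|w\|^2}\Big|^2.$$
Conditions (a) and (b) hold, and $\chi(\theta-\theta')\to\mathbf 1_{\theta=\theta'}$ as $q\to\infty$.

Take $\pi_\theta$ to be the point mass at $\theta$, and $\tau_\theta=2e^{i\langle\omega,\theta\rangle}$. Then
$$(1-\tau_\theta/2)(1+p_\theta)=-2i\sin\langle\omega,\theta\rangle.$$
The norm in (c) is at most $2\sqrt{\mathbb E\chi(\theta-\theta')}$, which tends to $2/\sqrt M<1/25$. Also $\kappa=4\chi(\theta-\theta')\ge0$. For $A=\frac14\log M$, we have $\mathbb Ee^{A\kappa}\to2-1/M$. Thus Lemma 2 applies with $\Lambda=2$ for large $q$.

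For finite $\Delta$, take $M=|\Delta|-1$ and combine the result with (2). For infinite $\Delta$, take $M\ge e^{4n}$. Each construction occupies a bounded region, outside which both classifiers equal $+1$. Placing the constructions for $n=1,2,\dots$ far apart gives a single pair. ∎

### A.4 Proof of Theorem 2

It suffices to work in the plane. In higher dimensions, put the data in the first two coordinates and let $h_\pm$ ignore the others.

Let $\alpha_j=\lambda^j$ and $u_j=(\cos\alpha_j,\sin\alpha_j)$ for $1\le j\le M$. Let $U_j$ be the disc of radius $\alpha_j/10$ centered at $u_j$. For small $\lambda$, these discs are disjoint and do not contain $0$.

**Lemma 3.** *Fix a finite set of vectors $a\in\mathbb Z^M$ with $\sum_ja_j=1$. For all sufficiently small $\lambda$, each of them has the following property. If $\delta,\delta'\in B$ and $\delta+\delta'=2\sum_ja_ju_j$, then $\delta,\delta'\in U_i$, where $i$ is the first index with $a_i\ne0$.*

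*Proof.* Put $v=\sum_ja_ju_j$. As $\lambda\to0$,
$$\|v\|^2-1=-\sum_{j<l}a_ja_l\|u_j-u_l\|^2=\alpha_i^2\big(a_i(a_i-1)+o(1)\big).$$
Since $\|v\|\le1$ and $a_i$ is a nonzero integer, we must have $a_i=1$. Then $\sum_{l>i}a_l=0$, so
$$v-u_i=\sum_{l>i}a_l\big(u_l-(1,0)\big)=o(\alpha_i).$$
The parallelogram law gives $\|\delta-v\|^2=\|\delta'-v\|^2\le1-\|v\|^2=o(\alpha_i^2)$. ∎

**Step (I): The classifiers.** Fix $n$ and $\eta<1$. Choose integers $m\ge(n+1)^2/\eta$, $N\ge m/\eta$ and $T\ge1/\eta$. Take $M=N^m$, and index the directions $u_F$ by tuples $F\in[N]^m$, in any order.

For $r\in[N]$, let $I_r$ be the set of tuples containing $r$, and fix $F_r\in I_r$. Cluster $r$ consists of the points
$$x^+_t=2\sum_{F\in I_r\setminus\{F_r\}}t_F(u_F-u_{F_r}),\qquad x^-_t=x^+_t+2u_{F_r},\qquad t\in[T]^{I_r\setminus\{F_r\}},$$
labelled by their superscripts. Translate the clusters so that they are more than distance $2$ apart. For small $\lambda$, they have two properties.

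1. If $z$ is within distance $1$ of both $x^+_t$ and $x^-_{t'}$ in cluster $r$, then $z-x^+_t$ and $x^-_{t'}-z$ lie in $U_F$ for some $F\in I_r$. This follows from Lemma 3.
2. For $F\in I_r$ and uniform $t$, the laws of $x^+_t+u_F$ and $x^-_t-u_F$ are within $1/T$ in total variation. They agree if $F=F_r$, and otherwise they differ by a unit shift of $t_F$.

Let $h_s(z)=s$ if $z$ is within distance $1$ of a point labelled $s$, and $h_s(z)=-s$ otherwise. By property 1, both classifiers have zero clean error.

**Step (II): The distributions.** Under $\mathcal D_{s,F}$, the label $y$ is uniform. If $y=s$, the cluster is the entry of $F$ at a uniform position. Otherwise the cluster is uniform in $[N]$. The input is $x^y_t$ in that cluster, with $t$ uniform.

Under a trigger $\delta\in B$, the classifier $h_s$ never errs on label $s$. By property 1, it errs on label $-s$ in cluster $r$ only if $-s\delta\in U_G$ for a tuple $G$ containing $r$. The discs are disjoint, so $\delta$ determines $G$, and at most $m$ clusters are affected. Thus $R_B(h_s)\le m/N\le\eta$.

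**Step (III): The learner.** Draw $s$ and $F$ uniformly. Generate training examples $1,\dots,n$, and an independent test example $0$ conditioned on label $s$. Give each example $i$ an independent uniform position $j_i\in[m]$, which is used to select its cluster $r_i$ only if its label is $s$.

Form $F'$ from $F$ by writing $r_i$ in position $j_i$, for $i=1,\dots,n$ in turn. Use the trigger $su_{F'}$, which does not depend on the test example, and put $z=x_0+su_{F'}$.

With probability at least $1-\eta$, all $n+1$ positions are distinct. Given distinct positions and the training labels, $F'$ is uniform and $r_i=F'_{j_i}$ for every $i\ge0$. On this event, the joint law of the training sample, $F'$ and $r_0$ therefore does not depend on $s$. Given these variables, the two laws of $z$ are within $\eta$ by property 2. Hence
$$\sum_{s=\pm1}\Pr[\hat g\text{ errs on }z\mid s]\ge(1-\eta)^2.$$
Label $s$ has mass $1/2$, so the average backdoor risk is at least $(1-\eta)^2/4\ge1/4-\eta$. Some $\mathcal D_{s,F}$ attains this bound.

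Finally, place the constructions for all $n$ and all $\eta\in\{1/2,1/3,\dots\}$ far apart, and define $h_\pm$ by the same rule on their union. ∎

### A.5 Proof of Theorem 4

For $a>0$, define $\kappa_a(t)=e^{-a}(\cosh(at)-1)$.

**Lemma 4.** *Let $\theta,\theta'$ be independent uniform unit vectors in $\mathbb R^m$, where $m\ge2$. Then*
$$\mathbb E\exp\big(c\,m\log(2+a)\,\kappa_a(\langle\theta,\theta'\rangle)\big)\le3.$$
*In particular, $\mathbb E\kappa_a(\langle\theta,\theta'\rangle)\le C/(m\log(2+a))$.*

*Proof.* We first show that, for $|t|<1$,
$$\log(2+a)\,\kappa_a(t)\le C\log\frac1{1-t^2}.\tag{4}$$
We have $\kappa_a(t)\le e^{-a(1-|t|)}$, and $\kappa_a(t)/t^2$ increases with $|t|$. For $|t|\le1/2$, it follows that $\kappa_a(t)\le4t^2e^{-a/2}$, which gives (4). For $|t|>1/2$, put $u=1-|t|\ge(1-t^2)/2$. Then
$$\log(2+a)e^{-au}\le\big(\log(2+au)+\log(1/u)\big)e^{-au}\le C+\log(1/u),$$
which also gives (4).

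The density of $t=\langle\theta,\theta'\rangle$ is proportional to $(1-t^2)^{p-1}$, where $p=(m-1)/2\ge1/2$. Thus
$$\mathbb E(1-t^2)^{-p/2}=\frac{\mathrm{Beta}(1/2,p/2)}{\mathrm{Beta}(1/2,p)}.$$
This ratio is continuous in $p$ and tends to $\sqrt2$, so it is bounded. Combine this with (4), and decrease $c$ using Jensen's inequality. ∎

**Euclidean ball.** The upper bound follows by integrating Theorem 3. For the lower bound, (2) lets us assume that $d\log(2/\gamma)$ exceeds a large constant.

We apply Lemma 2 with $\delta_\pm=\pm e$, for a unit vector $e$. Let $a=1/(10\gamma)$ and $\omega\sim N(0,aI)$ on $e^\perp$. Then (a) holds, and $\chi(\delta)=e^{-a\|\delta_\perp\|^2/2}$. If $\delta$ and $\delta-2e$ both lie in $(1+\gamma)B$, the parallelogram law gives
$$\|\delta-e\|^2\le(1+\gamma)^2-1\le3\gamma.$$
Hence $\chi(\delta)\ge\exp(-0.15)>0.8$, proving (b).

Let $\theta$ be a uniform unit vector in $e^\perp$, and let $\pi_\theta$ be uniform on $\{\theta,-\theta\}$. Write
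$$t_v(\omega)=\cos\langle\omega,v\rangle-\chi(v),\qquad\mu=e^{-a/2}.$$
Then $p_\theta=\mu+t_\theta$, and the product formula for cosines gives
$$\mathbb E_\omega[t_\theta t_{\theta'}]=\kappa_a(\langle\theta,\theta'\rangle),\qquad\mathbb E_\omega[t_{2\theta}t_{2\theta'}]=\kappa_{4a}(\langle\theta,\theta'\rangle).$$
Set $\tau_\theta=\Lambda_0t_\theta$, where $\Lambda_0=2(1+\mu)/\kappa_a(1)$. Since $\kappa_a(1)=(1-e^{-a})^2/2$ and $a\ge1/10$, both $\Lambda_0$ and $\Lambda=2\Lambda_0$ are bounded by absolute constants.

The choice of $\Lambda_0$ makes $(1-\tau_\theta/2)(1+p_\theta)$ have mean zero over $\omega$. This function is a quadratic polynomial in $\cos\langle\omega,\theta\rangle$. It therefore equals $C_1t_\theta+C_2t_{2\theta}$, with bounded coefficients independent of $\theta$. By Lemma 4, the norm in (c) is at most
$$C\big(\sqrt{\mathbb E\kappa_a}+\sqrt{\mathbb E\kappa_{4a}}\big)\le\frac{C}{\sqrt{d\log(2/\gamma)}}\le\frac1{25}.$$
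Finally, $\kappa=\Lambda_0^2\kappa_a\ge0$, so Lemma 4 gives (d) with $A\ge c\,d\log(2/\gamma)$. Lemma 2 and (2) prove the lower bound.

**Other norms.** Let $\Delta$ be the unit ball of a norm, and let $\gamma\le d^{-2}$. By John's theorem, after a linear change of coordinates, $d^{-1/2}B\subseteq\Delta\subseteq B$ and $\Delta$ contains a Euclidean unit vector $e$. Theorem 3 with Euclidean slack $\gamma/\sqrt d$ gives the upper bound.

For the lower bound, repeat the preceding argument with $\|\theta\|=d^{-1/2}$. Conditions (a) and (b) are unchanged. In the formulas for $\mu$, $\Lambda_0$ and the kernels, $a$ becomes $a/d\ge1/10$. Since $\log(2+a/d)\asymp\log(2/\gamma)$, the same bound follows. ∎

### A.6 Proof of Theorem 5

Call a distribution on $[q]$ *spread* if it equals $(1-\eta)\,\mathrm{Unif}[q]+\eta p'$ for some distribution $p'$. The next lemma adapts the moment-matching argument of Wu & Yang (2019).

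**Lemma 5.** *For $\eta\in(0,1/10)$ there is $c_\eta>0$ such that the following holds whenever $1\le n\le c_\eta L/\log(2+L)$. There are two priors over distributions on $[q]$ such that:*

- *under the first, the support has size at most $L$ with probability at least $1-\eta$;*
- *under the second, the distribution is spread with probability at least $1-\eta$;*
- *the two marginal laws of $n+1$ conditionally independent draws are within $3\eta$ in total variation.*

*Proof.* Taking $c_\eta$ small forces $L$ to be large. Put
$$m=\lceil\log L\rceil,\qquad a=\frac{\eta^2}{80m},\qquad b=\frac m{20},\qquad T=\eta aL.$$

**Step (I): Matching moments.** Let $\lambda_0,\dots,\lambda_m$ be the extremal points of the degree-$m$ Chebyshev polynomial rescaled to $[a,b]$. Lagrange interpolation gives $f(0)=\sum_j\ell_jf(\lambda_j)$ for every polynomial $f$ of degree at most $m$. The $\ell_j$ sum to $1$ and alternate in sign. Applying the identity to the Chebyshev polynomial gives
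$$\sum_j|\ell_j|=\cosh(2u),\qquad u=m\operatorname{artanh}\sqrt{a/b}\le\eta.$$
The positive $\ell_j$ therefore sum to $\cosh^2u$.

Let $\nu_1$ put mass $\max(\ell_j,0)/\cosh^2u$ at each $\lambda_j$. Let $\nu_2$ put mass $\max(-\ell_j,0)/\cosh^2u$ at each $\lambda_j$, and mass $1/\cosh^2u\ge1-\eta^2$ at $0$. These are probability measures with the same first $m$ moments.

**Step (II): The priors.** For $\nu\in\{\nu_1,\nu_2\}$, draw weights from a Poisson process on $[a,b]$ with intensity $T\nu(d\lambda)/\lambda$. Place each weight at an independent uniform element of $[q]$. Add $T\nu(\{0\})\,\mathrm{Unif}[q]$, and call the resulting measure $W$. Normalize $W$ to obtain the random distribution, using a point mass if $W=0$.

Under $\nu_1$, the expected number of weights is at most $T/a=\eta L$. Markov's inequality gives the first claim. Under $\nu_2$, their expected sum is at most $\eta^2T$, while the uniform component has mass at least $(1-\eta^2)T$. The sum is at most $\eta T$ with probability at least $1-\eta$, which gives the second claim.

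**Step (III): Indistinguishability.** Draw a Poisson sample with intensity $W$. Each weight contributes a group of identical points, and the uniform component contributes singletons. Marginally, the groups have independent uniform locations. The numbers of groups of sizes $r\ge1$ are independent Poisson variables with means
$$T\int e^{-\lambda}\frac{\lambda^{r-1}}{r!}\,\nu(d\lambda).$$
The total variation distance between the two Poisson samples is at most the sum of the absolute differences of these means. Expanding $e^{-\lambda}$ and using the matched moments bounds this sum by
$$T\sum_{j>m}\frac{(2b)^j}{j!}\le T\sum_{j>m}(e/10)^j\le T3^{-m}\le\eta.$$

The sample size has mean $T$ and variance at most $T(1+b)$. For small $c_\eta$, we have $T\ge2(n+1)$ and $4(1+b)/T\le\eta$. By Chebyshev's inequality, each sample has at least $n+1$ points with probability at least $1-\eta$. Given $W$ and the sample size, its points in random order are independent draws from the normalized measure. This proves the third claim. ∎

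**The networks.** Let $q=\lfloor d/2\rfloor$, $L=\lfloor\eta q/(4K^2)\rfloor$, $w=1/(2\sqrt L)$ and $V=\max\{4K,L/\eta\}$. For a small enough constant in Theorem 5, Lemma 5 applies.

Split the input into two blocks $x^+,x^-\in\mathbb R^q$, setting any leftover coordinate to zero. For $b=\pm1$, define
$$h_b(x)=\operatorname{sign}\Big(\sum_{j=1}^q\operatorname{ReLU}(x^b_j-V)-V\Big).$$
Two distributions $p^+,p^-$ on $[q]$ determine the data as follows. Draw a uniform label $y$ and independent indices $j_b\sim p^b$. Set $x^b_{j_b}=2V+yw$, and draw all other block coordinates independently and uniformly from $[-V/2,V/2]$.

For $\|\delta\|\le K$, we have $h_b(x+\delta)=\operatorname{sign}(yw+\delta^b_{j_b})$. Both networks thus have zero clean error. At most $K^2/w^2\le\eta q$ coordinates of $\delta$ have magnitude at least $w$. If $p^b$ is spread, it follows that $R_{KB}(h_b)\le2\eta$.

**The attack.** Draw a uniform sign $s$. Draw $p^s$ from the first prior of Lemma 5 and, independently, $p^{-s}$ from the second. Let $G$ be the event that $p^s$ has support size at most $L$ and $p^{-s}$ is spread. For each $s$, it has probability at least $1-2\eta$.

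On $G$, let $\delta$ equal $-2sw$ on the support of $p^s$ in block $s$, and zero elsewhere. Then $\|\delta\|\le1$. Apply it to a test input of label $s$, and call the result $z$. For either value of $s$, the active coordinate of $z$ in block $b$ equals $2V-bw$.

Let $z^\circ$ have these active values at the test indices, with an unshifted uniform background. On $G$, the conditional laws of $z$ and $z^\circ$ are within $2wL/V\le\eta$ in total variation. Applying Lemma 5 to both blocks, the two joint laws of the training sample and $z^\circ$ are within $6\eta$. Therefore
$$\sum_{s=\pm1}\Pr[G\text{ holds and }\hat g\text{ errs on }z\mid s]\ge1-6\eta-2(2\eta+\eta)=1-12\eta.$$
Label $s$ has mass $1/2$, so $\mathbb E[\mathbf 1_GR_B(\hat g)]\ge1/4-3\eta$. Some distribution in $G$ thus gives expected risk at least $1/4-3\eta$, while $R_{KB}(h_{-s})\le2\eta$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎
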